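# The Price of Depth for Worst-Case Conditioning of Random Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

At infinite width, a random network with a normalized activation conditions every separated data set exponentially well in the depth. We ask what a single network of finite width does on the data set that is worst for it. For width $m$, depth $L$ and $n$ separated unit inputs in $\mathbb R^d$, we show that beyond logarithmic depth, and as long as $ndL=o(m)$, the worst-case condition number of the top layer kernel matrix is
$$1+(2+o(1))\sqrt{\frac{\log\chi}{\mu(2-\mu)}\cdot\frac{n(d-1)L}{m}}.$$
Here $\mu$ is the coefficient of non-linearity of the activation and $\chi$ is its mean squared derivative. Conditioning therefore deteriorates past an optimal depth, which we determine for fixed $n$ and $d$. At depths beyond the width, any two prescribed regions of the sphere contain inputs whose representations are $e^{-\Omega(L/m)}$ apart, although a typical pair stays nearly orthogonal. At logarithmic depth, on the other hand, width $\tilde O(nd)$ conditions all separated data sets at once.

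## 1 Introduction

One explanation for the success of normalization in deep networks is that it drives the representations of distinct inputs towards orthogonality. Agarwal, Awasthi and Kale (2020) made this precise for non-linear activations with mean zero and variance one under Gaussian input. If the inputs satisfy $|x_i\cdot x_j|\le1-\delta$, the condition number of the infinite-width kernel matrix tends to $1$ exponentially in the depth.

The infinite-width kernel is deterministic, so their theorem covers all separated data sets simultaneously. Their finite-width results fix the data first and draw the weights afterwards. The order matters when an initialization is public, or when data are collected adaptively using the network. We ask:

*Does depth still improve conditioning if the data may depend on the weights?*

It does only up to logarithmic depth, and the mechanism that first helps is the one that later hurts. Heuristically, each layer stretches short distances by $\sqrt\chi>1$. After $L$ layers, a small cap of the sphere holds about $\chi^{(d-1)L/2}$ inputs with nearly unrelated representations. Each off-diagonal kernel entry fluctuates with variance about $1/(m\mu(2-\mu))$, whatever the depth. An adversary thus selects among exponentially many samples of a fluctuation of fixed size, and gains a factor of order $\sqrt{dL}$. We prove that this picture is exact to first order.

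### 1.1 Our contributions

1. **Conditioning of all data sets at once.** Depth $O(\log(n/\delta))$ and width $O(nd\log(nd/\delta))$ suffice for one network to condition every $\delta$-separated set of $n$ inputs. For small $\delta$, no feature map of any kind can use a smaller order of width.

2. **An exact law for the price of depth.** We find the worst-case condition number and both extreme eigenvalues, with their constants, for every Lipschitz normalized non-linear activation. Both $n$ and $d$ may grow with $m$. For fixed $n,d,\delta$ and $\mu<1$, the best depth is asymptotic to $\log m/(2\log\frac1{1-\mu})$.

3. **Near-collisions in very deep networks.** Any two prescribed sets of positive measure are brought within distance $e^{-\Omega(L/m)}$ of each other. For fixed $n,d,\delta$ and activations such as tanh and leaky ReLU, we prove a matching bound. Past the best depth, the logarithm of the worst-case condition number then has order $\sqrt{L/m}+L/m$.

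### 1.2 Related work

Infinite-width conditioning results close to those of Agarwal et al. were obtained by Xiao et al. (2020) and Panigrahi et al. (2020). They were developed further by Joudaki et al. (2023a), Joudaki and Hofmann (2024), and Dunbar and Aaronson (2025). Joudaki et al. (2023b) give finite-width bounds for batch-normalized networks that do not degrade with depth, under an ergodicity assumption. All of these concern either infinite width or data fixed in advance. The exponential stretching of input curves is due to Poole et al. (2016).

The closest uniform result we know is that of Buchanan et al. (2021). They control the ReLU neural tangent kernel over a $d_0$-dimensional manifold with relative entrywise error $\tilde O(\sqrt{Ld_0^4/m})$, and argue heuristically that the dependence on depth is necessary. Other uniform estimates for ReLU networks appear in Bartlett et al. (2021), Dirksen et al. (2025) and arXiv:2612.30696. Plain ReLU layers contract angles, and their fluctuations accumulate with depth already at a single input. In our setting the error on a fixed data set does not accumulate, so the factor $\sqrt L$ comes entirely from the choice of data. We also work in operator norm and prove matching lower bounds. Puthawala et al. (2020) and Stojnic (2024) study exact injectivity of ReLU networks in terms of the ratios of layer widths.

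Several of our tools are borrowed. The second moment computation parallels those for large submatrices of random matrices (Bhamidi et al., 2017; see also Cai et al., 2021). Boosting it by concentration is an idea of Frieze (1990). The contraction argument in Appendix C adapts the proof of Harris' theorem by Hairer and Mattingly (2011).

## 2 Notation and preliminaries

Throughout, $n,d\ge2$ and $\delta\in(0,1/2]$. The activation $\sigma$ is non-linear, $\Lambda$-Lipschitz and *normalized*: $\mathbb E\sigma(g)=0$ and $\mathbb E\sigma(g)^2=1$ for $g\sim\mathcal N(0,1)$. Set
$$\mu=1-(\mathbb E[g\sigma(g)])^2\in(0,1],\qquad \chi=\mathbb E[\sigma'(g)^2]\in[1+\mu,\Lambda^2].$$
The positive constants $c,C$ depend only on $\sigma$ and on the parameter $q$ below, unless we say otherwise. For matrices, $\|\cdot\|$ is the spectral norm and $\kappa$ the condition number.

We rescale each layer to unit length, as in Section 5 of Agarwal et al. Let $\Pi(a)=a/\|a\|$, with $\Pi(0)=e_1$. For $x\in\mathbb S^{d-1}$ define
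$$\Phi_0(x)=x,\qquad \Phi_\ell(x)=\Pi\big(\sigma(W_\ell\Phi_{\ell-1}(x))\big).$$
The matrices $W_1\in\mathbb R^{m\times d}$ and $W_2,\dots,W_L\in\mathbb R^{m\times m}$ have independent standard Gaussian entries. For a data set $S=(x_1,\dots,x_n)$, let $K_\ell(S)$ be the Gram matrix of the vectors $\Phi_\ell(x_i)$.

Call $S$ *$\delta$-separated* if $|x_i\cdot x_j|\le1-\delta$ for $i\ne j$. With $S$ ranging over all $\delta$-separated data sets of size $n$, define the random variables
$$\kappa^*=\sup_S\kappa(K_L(S)),\qquad\lambda^*_{\max}=\sup_S\lambda_{\max}(K_L(S)),\qquad\lambda^*_{\min}=\inf_S\lambda_{\min}(K_L(S)).$$
Our lower bounds on $\kappa^*$ need the adversary to have some room.

**Assumption 1.** There is a $2\delta$-separated data set of size $n$.

## 3 Main results on worst-case conditioning

### 3.1 A uniform upper bound

The first result, proved in Appendix A, has one term that improves with depth and one that worsens.

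**Theorem 1.** Fix $q\in(1-\mu,1)$ and let $m\ge Cnd(L+\log m)$. With probability at least $1-m^{-d}$, for every $\delta$ and every $\delta$-separated $S$ of size $n$,
$$\|K_L(S)-I\|\le n\delta^{-C}q^L+C\sqrt{\frac{nd(L+\log m)}m}.$$

For a data set fixed in advance, Lemma 10 replaces the second term by $C\sqrt{n\log(nLm)/m}$, with probability at least $1-1/m$.

### 3.2 The exact law

The growth in $L$ in Theorem 1 is real. Let $m\to\infty$, with $n,d,\delta,L$ depending on $m$. Call $L$ *admissible* if
$$ndL=o(m),\qquad \log(1/\delta)=o(L),\qquad q^L\le(nm)^{-1/2}\ \text{ for some fixed }q\in(1-\mu,1).$$
The last condition holds whenever $n\le m$ and $L\ge C\log m$. Put
$$\Gamma(L)=\sqrt{\frac{2\log\chi}{\mu(2-\mu)}\cdot\frac{n(d-1)L}{m}}.$$

**Theorem 2.** Under Assumption 1, if $L$ is admissible, then in probability
$$\frac{\kappa^*-1}{\sqrt2\,\Gamma(L)}\to1,\qquad \frac{\lambda^*_{\max}-1}{\sqrt{1-1/n}\;\Gamma(L)}\to1,\qquad \frac{1-\lambda^*_{\min}}{\sqrt{1-1/n}\;\Gamma(L)}\to1.$$

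The proof is in Appendix B. It shows that the adversary need only move each point of an arbitrary prescribed $2\delta$-separated data set by $\delta/2$.

The constant $\log\chi/(\mu(2-\mu))$ is about $0.83$ for the normalized ReLU. It exceeds $1/2$ for every activation, because $\log\chi\ge\log(1+\mu)>\mu(2-\mu)/2$. So no choice of activation avoids the price of depth.

### 3.3 Deeper networks

The next three theorems, proved in Appendix C, go beyond $ndL=o(m)$.

**Theorem 3.** Under Assumption 1, let $n\le m$ and $C\log(1/\delta)\le L\le e^{cm}$. With probability at least $1-Ce^{-cm}$,
$$\kappa^*\ge\lambda^*_{\max}\ge c\,n\min\{1,dL/m\}.$$

**Theorem 4.** Let $m\ge C$, and fix Borel sets $\mathcal U_1,\mathcal U_2\subset\mathbb S^{d-1}$ of normalized measure at least $a>0$. With probability at least $1-Ca^{-1}\sqrt m\,e^{-cL}-CLe^{-cm}$, there are $x\in\mathcal U_1$ and $y\in\mathcal U_2$ with
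$$\|\Phi_L(x)-\Phi_L(y)\|\le6e^{-cL/m}.$$

The converse uses a further hypothesis. It holds for the normalized versions of tanh, softplus, SeLU and leaky ReLU.

**Assumption 2.** $|\sigma(u)-\sigma(u')|\ge c|u-u'|$ for $u,u'\in[-5,5]$.

**Theorem 5.** Under Assumption 2, let $m\ge Cnd\log(m/\delta)$ and $C\log(m/\delta)\le L\le e^{cm}$. With probability at least $1-C/m$, we have $\kappa^*\le Cn^2e^{CndL/m}$.

For fixed $n,d,\delta$ these results combine as follows (proof in Appendix D).

**Corollary 6.** Fix $n,d,\delta$ satisfying Assumption 1, and fix $\beta\in(0,1)$. Suppose $\mu<1$, let $m\to\infty$, and put $L_*=\log m/(2\log\frac1{1-\mu})$.

1. If $L\le(1-\beta)L_*$, then $\kappa^*-1\ge m^{-1/2+\beta/3}$ with probability tending to one.
2. If $(1+\beta)L_*\le L=o(m)$, then $(\kappa^*-1)/\Gamma(L)\to\sqrt2$ in probability.
3. If $(1+\beta)L_*\le L\le e^{cm}$, then $(\sqrt{L/m}+L/m)/\log\kappa^*$ is bounded in probability. Under Assumption 2, so is its reciprocal.

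In particular, the best depth up to $e^{cm}$ is $(1+o(1))L_*$.

## 4 Implications for optimization

Train the top layer $v$ on the loss $\frac1n\sum_i(v\cdot\Phi_L(x_i)-y_i)^2$. A gradient step of size $n/2$ multiplies the residual vector by $I-K_L(S)$. Theorem 1 therefore gives the following.

**Corollary 7.** There are constants $C,C'$ such that, if $L=\lceil C\log(n/\delta)\rceil$ and $m\ge C'nd\log(nd/\delta)$, then with probability at least $1-m^{-d}$ every $\delta$-separated $S$ has $\|K_L(S)-I\|\le1/2$. On this event each gradient step divides the loss by at least $4$, even if inputs and labels are chosen after the weights are revealed.

This width is optimal up to a constant when $\delta\le c(nd)^{-4}$. Indeed, the sphere contains a $\delta$-separated set of size $N\ge(c/\delta)^{(d-1)/2}$. A matrix with $N$ columns, all of whose $n$-column Gram matrices are within $1/2$ of $I$, has at least $cn\log(N/n)$ rows (Foucart and Rauhut, 2013, Chapter 10). So any feature map with the property in Corollary 7 has dimension at least $cnd\log(1/\delta)$.

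In the other direction, Theorem 4 shows that no top layer separates two given classes of positive measure with margin above $3e^{-cL/m}$, however far apart the classes were at the input.

## 5 Conclusions and future directions

At finite width, depth removes the correlations present in the data while multiplying the opportunities to find accidental ones. We have determined the balance between these effects to first order. Theorems 4 and 5 match only for bounded $n$ and $d$, and the true dependence of the exponent on these parameters remains open. Our lower bounds prove existence, and we do not know whether the bad data sets can be found efficiently. We have not treated the neural tangent kernel or networks without per-layer rescaling.

## Appendix A. Uniform conditioning analysis

The dual activation is $\hat\sigma(\rho)=\mathbb E[\sigma(g)\sigma(g')]$ for standard Gaussians of correlation $\rho$. By Hermite expansion (Daniely et al., 2016), $\hat\sigma(\rho)=\sum_{j\ge1}a_j^2\rho^j$, where $\sum a_j^2=1$, $a_1^2=1-\mu$ and $\sum ja_j^2=\chi$. Hence $\hat\sigma$ is $\chi$-Lipschitz, $\hat\sigma'(1)=\chi$, and
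$$|\hat\sigma(\rho)|\le\hat\sigma(|\rho|)\le|\rho|-\mu|\rho|(1-|\rho|).\tag{1}$$

Write $\hat\sigma[B]$ for entrywise application and $B^\circ$ for the off-diagonal part of $B$, so that $\|B^\circ\|\le2\|B\|$. Since $|\hat\sigma(\rho)-(1-\mu)\rho|\le\rho^2$, bounding row and column sums gives, for any $n\times n$ matrix with entries in $[-1,1]$,
$$\|\hat\sigma[B]-(1-\mu)B\|\le\min\{\|B\|^2,\ n\max_{i,j}B_{ij}^2\}.\tag{2}$$

Let $z\sim\mathcal N(0,M)$ for a $p\times p$ correlation matrix $M$. For a unit vector $u$, the variable $u\cdot\sigma(z)$ is centered and is a $\Lambda\|M\|^{1/2}$-Lipschitz function of a standard Gaussian vector. It is therefore subgaussian with norm at most $C\|M\|^{1/2}$. If $G$ is the average of $m$ independent copies of $\sigma(z)\sigma(z)^\top$, Bernstein's inequality and a net argument (Vershynin, 2018, Chapter 4) give
$$\mathbb P\big(\|G-\hat\sigma[M]\|>C\|M\|\sqrt{t/m}\big)\le2e^{-t}\qquad(p\le t\le m).\tag{3}$$
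We also use $\mathbb P(\|W_\ell\|>3\sqrt m)\le e^{-m/2}$ for $d\le m$, and
$$\|\Pi(a)-\Pi(b)\|\le2\|a-b\|/\|b\|.\tag{4}$$

The first lemma controls one layer with an error proportional to the distance from $\pm1$.

**Lemma 8.** Let unit vectors $x,y$ have inner product $\rho$, and let $\rho'$ be their inner product after one layer. For $0<\eta\le1$, with probability at least $1-Ce^{-c\eta^2m}$,
$$|\rho'-\hat\sigma(\rho)|\le\eta\,(1-|\hat\sigma(\rho)|).\tag{5}$$

**Proof.** Put $\theta=1-\hat\sigma(\rho)$. It suffices to prove $|\rho'-\hat\sigma(\rho)|\le C\eta\theta$ for small $\eta$. Indeed, if $\sigma$ is not odd, then $1+\hat\sigma\ge c$, so $\theta\le C(1-|\hat\sigma(\rho)|)$. If $\sigma$ is odd, apply the bound to both $(x,y)$ and $(x,-y)$.

We may assume $\theta\ge c(1-\rho)$. This follows from (1) if $\rho\ge0$. If $\rho<0$ and $\sigma$ is not even, it follows from $\theta\ge\sum_{j\text{ odd}}a_j^2$. If $\sigma$ is even, we may replace $y$ by $-y$.

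Let $a=\sigma(Wx)/\sqrt m$ and $b=\sigma(Wy)/\sqrt m$. The coordinates of $\sqrt m(a-b)$ have subgaussian norm at most $C\sqrt\theta$. By Bernstein's inequality, with the stated probability, $\|a\|^2$ and $\|b\|^2$ are within $\eta$ of $1$, and
$$\big|\|a-b\|^2-2\theta\big|\le\eta\theta,\qquad|(a-b)\cdot(a+b)|\le\eta\sqrt\theta.$$
The identity $2(1-\rho')\|a\|\|b\|=\|a-b\|^2-(\|a\|-\|b\|)^2$ now gives $1-\rho'=(1+O(\eta))\theta$. ∎

Call $(\rho_\ell)$ an *$\eta$-orbit* if every step satisfies (5). Along an $\eta$-orbit,
$$1-\rho_\ell\le(1+\eta)\chi\,(1-\rho_{\ell-1}).\tag{6}$$

**Lemma 9.** Fix $q\in(1-\mu,1)$ and $b\in(1,\chi)$. There are $C,\eta_0>0$, depending also on $b$, with the following property. If $\eta\le\eta_0$, $\gamma\in(0,1]$ and $|\rho_0|\le1-\gamma$, then every $\eta$-orbit satisfies
$$|\rho_\ell|\le q^{\ell-\ell_0}+C\eta\qquad\text{for }\ell\ge\ell_0:=\lceil\log_b(1/\gamma)+C\rceil.$$

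**Proof.** The map $f(r)=1-(1-\eta)(1-\hat\sigma(r))$ is increasing on $[0,1]$, and $|\rho_\ell|\le f(|\rho_{\ell-1}|)$. Choose a small $r_0$ and then a small $\eta_0$. By $\hat\sigma'(1)=\chi$ and (1):

- $1-f(r)\ge b(1-r)$ on $[1-r_0,1]$;
- $f(r)\le r-\mu r_0(1-r_0)/2$ on $[r_0,1-r_0]$;
- $f(r)\le qr+\eta\le r_0$ on $[0,r_0]$.

Iterate $f$ from $1-\gamma$. ∎

Let $\mathcal F_\ell$ be the sigma-field generated by $W_1,\dots,W_\ell$. For a data set $S$, let $G_\ell$ be the Gram matrix of the vectors $\sigma(W_\ell\Phi_{\ell-1}(x_i))/\sqrt m$, and let $D_\ell$ be its diagonal part. Put
$$E_\ell=K_\ell-I,\qquad\Xi_\ell=(G_\ell-\hat\sigma[K_{\ell-1}])^\circ.$$
Whenever $D_\ell$ is invertible,
$$E_\ell=D_\ell^{-1/2}\big(\hat\sigma[E_{\ell-1}]+\Xi_\ell\big)D_\ell^{-1/2}.\tag{7}$$

Let $X$ be a deterministic finite set of inputs, and let $h\ge\max\{1,\log(|X|L)\}$. Set
$$\eta=C_0\sqrt{h/m},\qquad\epsilon=\sqrt{nh/m}.$$
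Let $\mathcal G(X)$ be the event that the following hold at all layers $\ell\le L$:

- the inner products of every pair in $X$ follow an $\eta$-orbit;
- $\|D_\ell-I\|\le\eta$ and $\|\Xi_\ell\|\le C_0\epsilon\|K_{\ell-1}\|$ for every $S\in X^n$;
- $\|W_\ell\|\le3\sqrt m$.

Apply Lemma 8 and (3) conditionally on $\mathcal F_{\ell-1}$ and take a union bound. For a large constant $C_0$, this gives $\mathbb P(\mathcal G(X))\ge1-e^{-h}$, provided $\epsilon\le c$ and $d\le m$.

**Lemma 10.** Let $\epsilon\le c$. On $\mathcal G(X)$, every $\delta$-separated $S\in X^n$ satisfies, for $1\le\ell\le L$,
$$\|E_\ell\|\le n\delta^{-C}q^\ell+C\epsilon,\qquad\|E_\ell-(1-\mu)E_{\ell-1}-\Xi_\ell\|\le C(\|E_{\ell-1}\|+\epsilon)^2.$$

**Proof.** The second bound follows from (7), the first estimate in (2), and $\eta\le C\epsilon$.

For the first, write $e_\ell=\|E_\ell\|$ and take $\ell_0\le C\log(1/\delta)$ from Lemma 9 with $b=\sqrt\chi$. For $\ell>\ell_0$, equation (7) and the second estimate in (2) give
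$$
\begin{aligned}
e_\ell&\le(1+2\eta)\big[(1-\mu)e_{\ell-1}+n(q^{\ell-1-\ell_0}+C\eta)^2+C_0\epsilon(1+e_{\ell-1})\big]\\
&\le qe_{\ell-1}+4nq^{2(\ell-1-\ell_0)}+C\epsilon.
\end{aligned}
$$
Here we used $n\eta^2=C_0^2\epsilon^2$ and $\epsilon\le c$. Since $e_\ell\le n$ always, it follows that $e_\ell\le Cnq^{\ell-\ell_0}+C\epsilon$ for all $\ell$. ∎

**Proof of Theorem 1.** Let $X$ be an $\omega$-net of the sphere with $\omega=(12\Lambda)^{-L}/m$ and $|X|\le(3/\omega)^d$. Take $h=Cd(L+\log m)$ and work on $\mathcal G(X)$.

Let $\tilde x\in X$ be nearest to $x$. By (4), each layer multiplies the distance between the representations of $x$ and $\tilde x$ by at most $12\Lambda$. So rounding $S$ to $\tilde S\in X^n$ gives
$$\|K_L(S)-K_L(\tilde S)\|\le2n/m\le2\epsilon^2.\tag{8}$$
If $\delta\ge4\omega$, then $\tilde S$ is $\delta/2$-separated and Lemma 10 applies. Otherwise $\delta^{-C}q^L\ge1$ for large $C$, and the bound is trivial. ∎

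## Appendix B. Proof of Theorem 2

We test $E_L$ against the class
$$\mathcal A=\{uu^\top-u'u'^\top:\ \|u\|,\|u'\|\le1\}$$
in the Frobenius inner product. Note that $|\langle A,B\rangle|\le2\|B\|$ for $A\in\mathcal A$. Fix an integer $k\ge1$ and put
$$Y_A(S)=\sum_{j=0}^{k-1}(1-\mu)^j\langle A,\Xi_{L-j}(S)\rangle,\qquad s_k=\sum_{j=0}^{k-1}(1-\mu)^{2j}.$$
As $k\to\infty$, $s_k$ increases to $1/(\mu(2-\mu))$.

For $J\subset[n]$, let $P_J$ be the coordinate projection, and set
$$M_J=\begin{pmatrix}I&P_J\\P_J&I\end{pmatrix},\qquad v_J(A)=2\sum_{i,j\in J,\ i\ne j}A_{ij}^2,\qquad v(A)=v_{[n]}(A)=2\|A^\circ\|_F^2.$$
A *hybrid* of two data sets $S,S'$ takes its $i$th point from either of them, for each $i$.

### B.1 Reduction to the last layers

In this appendix $L'$ is admissible, $L'\le L\le m^2$, and $\log|X|\le CdL'$. Theorem 2 uses only $L'=L$. Admissibility gives $\log m=O(L')$, so we may take $h=C'dL'$. Then
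$$\epsilon\asymp\Gamma(L')\to0,\qquad m\epsilon^2/n\to\infty,\qquad\mathbb P(\mathcal G(X))\to1.$$

**Lemma 11.** On $\mathcal G(X)$, for large $m$, the following hold with $C$ independent of $k$.

1. For every $\delta/4$-separated $S\in X^n$ and every $A\in\mathcal A$,
$$|\langle A,E_L(S)\rangle-Y_A(S)|\le C(1-\mu)^k\epsilon+o(\epsilon).$$
2. If all hybrids of $S,S'\in X^n$ are $\delta/4$-separated, their joint Gram matrix $M$ at layer $L-k$ satisfies, for every $J$,
$$\|M-M_J\|\le C\epsilon+\max_i\big|\Phi_{L-k}(x_i)\cdot\Phi_{L-k}(x_i')-\mathbf 1_{i\in J}\big|.$$

Part 2 uses only the conditions of $\mathcal G(X)$ on the first $L-k$ layers.

**Proof.** Apply Lemma 10 with some $q'\in(1-\mu,q)$. By admissibility, $n(4/\delta)^C(q')^{L-k}\le\sqrt{n/m}\le\epsilon$ for large $m$. So $\|E_\ell\|\le C\epsilon$ for $\ell\ge L-k$. Iterating the second bound of Lemma 10 gives part 1.

For part 2, the diagonal blocks of $M$ are within $C\epsilon$ of $I$. Let $B$ be its upper right block. For a uniformly random $R\subset[n]$ we have $B^\circ=4\,\mathbb E_R[P_RBP_{R^c}]$. Each $P_RBP_{R^c}$ is a submatrix of $E_{L-k}$ for a hybrid. Hence $\|B^\circ\|\le C\epsilon$. ∎

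### B.2 Moderate deviations

A neuron with preactivations $z\in\mathbb R^n$ contributes to $\langle A,\Xi_\ell\rangle$ through
$$T_A(z)=\sigma(z)^\top A^\circ\sigma(z).$$
The constants in the next lemma do not depend on $n$.

**Lemma 12.** Let $(z,z')\sim\mathcal N(0,M)$, where $M$ is a correlation matrix with $\|M-M_J\|\le\zeta\le1$. Then $\|\hat\sigma[M]-M_J\|\le C\zeta$. For $A\in\mathcal A$, the variables $T_A(z)$ and $T_A(z')$ have subexponential norm at most $C$. Their variances are within $C\zeta^{1/16}$ of $v(A)$, and their covariance is within $C\zeta^{1/16}$ of $v_J(A)$.

**Proof.** Let $P$ be a diagonal $0/1$ matrix, and let $B$ have entries in $[-1,1]$ with $\|B-P\|\le2$. Treat the diagonal by the Lipschitz property of $\hat\sigma$ and the rest by (2). This gives
$$\|\hat\sigma[B]-P\|\le C\|B-P\|.\tag{9}$$
Applying (9) to the four blocks of $M$ proves the first claim. The subexponential bound follows from
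$$T_{uu^\top}(z)=(u\cdot\sigma(z))^2-\sum_iu_i^2\sigma(z_i)^2.\tag{10}$$

If $M=M_J$, the stated moments are exact by independence. In general, couple $(z,z')=M^{1/2}g$ with $(\bar z,\bar z')=M_J^{1/2}g$. We have $\|M^{1/2}-M_J^{1/2}\|\le\sqrt\zeta$ (Bhatia, 1997, Theorem X.1.1). So $B=\mathbb E[z\bar z^\top]$ satisfies $\|B-I\|\le\sqrt{2\zeta}$. With $K=\mathbb E[zz^\top]$ and $\|u\|\le1$, (9) gives
$$\mathbb E\big(u\cdot\sigma(z)-u\cdot\sigma(\bar z)\big)^2=u^\top\big(\hat\sigma[K]+I-2\hat\sigma[B]\big)u\le C\sqrt\zeta.$$
Sixth moments are bounded, so Hölder's inequality bounds the $L^4$ norm of this difference by $C\zeta^{1/16}$. Use this in (10), for $u$ and for the coordinate vectors. We get $\|T_A(z)-T_A(\bar z)\|_{L^2}\le C\zeta^{1/16}$, and the same for $z'$. ∎

**Lemma 13.** Condition on $\mathcal F_{L-k}$. Suppose the joint Gram matrix of $S,S'$ at layer $L-k$ is within $\zeta=o(1)$ of $M_J$. For $\alpha\in\{0,\pm1\}$ and $A\in\mathcal A$, put
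$$Z=Y_A(S)+\alpha Y_A(S'),\qquad w=s_k\big[(1+\alpha^2)v(A)+2\alpha v_J(A)\big].$$
Along any sequence of such data with $w\to w_*\ge0$, and for any $t\to t_*\in(0,\infty)$,
$$\frac1{m\epsilon^2}\log\mathbb P(Z\ge t\epsilon)\to-\frac{t_*^2}{2w_*}.$$
The limit is $-\infty$ if $w_*=0$.

Since the sequence is arbitrary, compactness makes this estimate uniform over the conditioning and over $S,S',J,A$. We use it in that form.

**Proof.** Enlarge $\zeta$ so that $\zeta\to0$ and $\zeta/\epsilon\to\infty$. Let $H_\ell$ be the event that the joint Gram matrix at layer $\ell$ is within $C_1^{\ell-L+k}\zeta$ of $M_J$. For a large constant $C_1$, the first claim of Lemma 12 and (3) give
$$\mathbb P(H_\ell^c\mid\mathcal F_{\ell-1})\le2e^{-m\zeta^2}\quad\text{on }H_{\ell-1}.\tag{11}$$

Let $Z_\ell$ be the contribution of layer $\ell$ to $Z$. On $H_{\ell-1}$, it is conditionally an average of $m$ i.i.d. centered variables with bounded subexponential norm. By Lemma 12 their variance is $w_\ell+o(1)$, where $w_\ell=(1-\mu)^{2(L-\ell)}w/s_k$. So for each fixed real $\lambda$,
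$$\mathbb E[e^{\lambda m\epsilon Z_\ell}\mid\mathcal F_{\ell-1}]=\exp\big(m\epsilon^2(\lambda^2w_\ell/2+o(1))\big).$$
The left side is at least $1$. By Cauchy–Schwarz and (11), inserting $\mathbf 1_{H_\ell}$ changes it by at most $e^{O(m\epsilon^2)-m\zeta^2/2}=o(1)$. Iterating over the $k$ layers, with $H=\bigcap_\ell H_\ell$, we obtain
$$\frac1{m\epsilon^2}\log\mathbb E[e^{\lambda m\epsilon Z}\mathbf 1_H]\to\frac{\lambda^2w_*}2.$$
The claim conditional on $H$ follows from Chernoff's bound if $w_*=0$. If $w_*>0$, it follows from the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6), as the limit is finite and differentiable for all $\lambda$. Finally, $\mathbb P(H^c)\le2ke^{-m\zeta^2}$ is negligible at this scale. ∎

### B.3 The upper bound

**Proposition 14.** Let $L$ be admissible and fix $\beta>0$. With probability tending to one,
$$\langle A,E_L(S)\rangle\le(\|A^\circ\|_F+\beta)\,\Gamma(L)$$
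for all $A\in\mathcal A$ and all $\delta$-separated $S$.

**Proof.** Fix $b\in(\chi,2\chi)$. Let $X_0$ be a $b^{-L/2}$-net of the sphere with $|X_0|\le(12b^{L/2})^{d-1}$. Let $X$ be its union with the net from the proof of Theorem 1. Let $\mathcal A_0\subset\mathcal A$ be a $\beta$-net in nuclear norm, of size $e^{O_\beta(n)}=e^{o(m\epsilon^2)}$.

For a $\delta/2$-separated $S\in X^n$, let $\pi S$ be its rounding to $X_0^n$. Since $b^{-L/2}=o(\delta)$, all hybrids of $S$ and $\pi S$ are $\delta/4$-separated. By (6) and Lemma 11, on $\mathcal G(X)$ their joint Gram matrix at layer $L-k$ is within
$$C\epsilon+((1+\eta)\chi/b)^L=o(1)$$
of $M_{[n]}$. This property is $\mathcal F_{L-k}$-measurable, so Lemma 13 applies whenever it holds. We apply it twice.

First take $\alpha=-1$, for which $w=0$. There are at most $e^{2m\epsilon^2}$ pairs $(S,A)$ with $A\in\mathcal A_0$. So with probability tending to one, all of them satisfy
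$$Y_A(S)-Y_A(\pi S)\le\beta\epsilon.$$

Next take $\alpha=0$, with the roles of $S$ and $\pi S$ exchanged. Now $w\le2\|A^\circ\|_F^2/(\mu(2-\mu))$ and $\|A^\circ\|_F\le2$. The event
$$Y_A(\pi S)\ge(\|A^\circ\|_F+\beta)\sqrt{\log b/\log\chi}\;\Gamma(L)$$
therefore has conditional probability at most
$$\exp\Big(-(1+\beta/2)^2\cdot\tfrac12n(d-1)L\log b+o(m\epsilon^2)\Big).$$
The number of pairs $(\pi S,A)$ is at most $\exp(\frac12n(d-1)L\log b+o(m\epsilon^2))$. So with probability tending to one, none of these events occurs.

Combine the two bounds with Lemma 11, with (8), and with $\|E_L\|\le C\epsilon$ to pass from $\mathcal A_0$ to $\mathcal A$. For all $\delta$-separated $S$ and all $A\in\mathcal A$,
$$\langle A,E_L(S)\rangle\le\Big(\|A^\circ\|_F\sqrt{\log b/\log\chi}+C\beta+C(1-\mu)^k+o(1)\Big)\Gamma(L).$$
The constant $C$ does not depend on $b,\beta,k$, and these parameters are arbitrary. ∎

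### B.4 The lower bound

Under Assumption 1, fix a $2\delta$-separated data set. Let $\mathcal C_i$ be the cap of Euclidean radius $\delta/2$ around its $i$th point. Any choice of one point from each cap is $\delta$-separated. The tangent projection of a cap contains a ball of radius $\delta/4$. So for every $r>0$,
$$\mathcal C_i\text{ contains at least }(\delta/(4r))^{d-1}\text{ points at mutual distance at least }r.\tag{12}$$

Let $A_1=\mathbf 1\mathbf 1^\top/n$. Let $A_2=ef^\top+fe^\top$, where $e,f$ are the normalized indicator vectors of complementary sets of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Then $A_2=uu^\top-u'u'^\top$ for the orthonormal pair $u,u'=(e\pm f)/\sqrt2$, and
$$\|A_1^\circ\|_F=\sqrt{1-1/n},\qquad\|A_2^\circ\|_F=\sqrt2.$$

**Proposition 15.** Under Assumption 1, let $L'$ be admissible and $L'\le L\le m^2$. Fix $\beta>0$ and $A\in\{A_1,-A_1,A_2\}$. With probability tending to one, some $S\in\prod_i\mathcal C_i$ has
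$$\langle A,E_L(S)\rangle\ge(\|A^\circ\|_F-\beta)\,\Gamma(L').$$

**Proof.** *Step 1: candidates.* Fix $b\in(1,\chi)$. By (12), choose sets $X_i\subset\mathcal C_i$ of $N$ points at mutual distance at least $b^{-L'/2}$, where
$$\log N=(1+o(1))\tfrac12(d-1)L'\log b.$$
Let $X=\bigcup_iX_i$ and $\mathcal T=\prod_iX_i$. Condition on a realization of the first $L-k$ layers that satisfies the conditions of $\mathcal G(X)$.

Apply Lemma 9 with a base in $(b,\chi)$. It shows that distinct points of one $X_i$ have inner product $o(1)$ at layer $L-k$, uniformly. By Lemma 11, any $S,S'\in\mathcal T$ satisfy the hypothesis of Lemma 13 with $J=\{i:x_i=x_i'\}$.

*Step 2: second moment.* Define $t\asymp\epsilon$ by
$$\frac{mt^2}{2s_kv(A)}=n\log N,$$
and let $\mathcal Z$ count the $S\in\mathcal T$ with $Y_A(S)\ge t$. Lemma 13 gives $\mathbb E\mathcal Z\ge e^{-o(m\epsilon^2)}$.

Consider pairs that agree exactly on $J$. Put $r=|J|$ and $\gamma_J=v_J(A)/v(A)$. There are at most $N^{2n-r}$ such pairs. By Lemma 13 with $\alpha=1$, both members are counted with probability at most $N^{-2n/(1+\gamma_J)}e^{o(m\epsilon^2)}$.

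For $\pm A_1$ we have $\gamma_J=r(r-1)/(n(n-1))$. For $A_2$ we have $\gamma_J\le(r^2/4)/\lfloor n^2/4\rfloor$. If $r<n$, then $r(2n-r)\le n^2-1$, so in both cases
$$\gamma_J\le\frac{r^2}{n^2-1}\le\frac r{2n-r}.$$
The bound $\gamma_J\le r/(2n-r)$ also holds for $r=n$, and it is equivalent to $2n-r\le2n/(1+\gamma_J)$. Summing over $J$ gives $\mathbb E\mathcal Z^2\le2^ne^{o(m\epsilon^2)}=e^{o(m\epsilon^2)}$. Hence $F=\max_{S\in\mathcal T}Y_A(S)$ satisfies
$$\mathbb P(F\ge t)\ge(\mathbb E\mathcal Z)^2/\mathbb E\mathcal Z^2\ge e^{-o(m\epsilon^2)}.\tag{13}$$

*Step 3: concentration.* Let $\Omega$ be the set of values of the last $k$ weight matrices for which, in each of these layers, $\|W_\ell\|\le3\sqrt m$ and $\|G_\ell(S)-I\|\le1/2$ for all $S\in\mathcal T$. Repeat the argument for (11) with $\zeta$ a small constant depending on $k$. Since $|\mathcal T|=e^{o(m)}$, a union bound gives $\mathbb P(\Omega^c)\le e^{-c_km}$.

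Fix $S\in\mathcal T$. Let $U_\ell$ have columns $\Phi_\ell(x_i)$, and put $V_\ell=\sigma(W_\ell U_{\ell-1})/\sqrt m$. On $\Omega$ these matrices, and $U_{L-k}$, have spectral norm at most $2$. For two points of $\Omega$,
$$\|V_\ell-V_\ell'\|_F\le\frac{2\Lambda}{\sqrt m}\|W_\ell-W'_\ell\|_F+3\Lambda\|U_{\ell-1}-U'_{\ell-1}\|_F,$$
and $\|U_\ell-U_\ell'\|_F\le3\|V_\ell-V_\ell'\|_F$ by (4). So $G_\ell$, $K_\ell$ and $\hat\sigma[K_\ell]$ are $C_k/\sqrt m$-Lipschitz on $\Omega$ in the Frobenius norm. The same then holds for each $Y_A(S)$, and for $F$.

Extend $F|_\Omega$ to a function $\tilde F$ on the whole space with the same Lipschitz constant. By (13), $\mathbb P(\tilde F\ge t)\ge e^{-o(m\epsilon^2)}$. Gaussian concentration forces $\mathbb E\tilde F\ge t-o(\epsilon)$. Applying it again gives $F\ge t-o(\epsilon)$ with probability tending to one.

Finally,
$$t=(1+o(1))\,\|A^\circ\|_F\,\Gamma(L')\sqrt{s_k\,\mu(2-\mu)\log b/\log\chi}.$$
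Apply part 1 of Lemma 11, with $k$ large and $b$ close to $\chi$. ∎

**Proof of Theorem 2.** The quantities $\lambda_{\max}-1$ and $1-\lambda_{\min}$ are the maxima of $\langle\pm uu^\top,E_L\rangle$ over unit vectors $u$. Here $\|(uu^\top)^\circ\|_F^2=1-\sum_iu_i^4\le1-1/n$.

The spread $\lambda_{\max}-\lambda_{\min}$ is the maximum of $\langle uu^\top-u'u'^\top,E_L\rangle$ over orthonormal pairs. Here the test matrix has Frobenius norm $\sqrt2$.

Proposition 14 bounds all three quantities from above, and Proposition 15 attains the bounds. To finish, note that $\kappa-1=(\lambda_{\max}-\lambda_{\min})/\lambda_{\min}$ and $\lambda^*_{\min}\to1$. ∎

## Appendix C. Analysis of deeper networks

### C.1 Proof of Theorem 3

By Lemma 9, there are constants $\eta,c_1>0$ such that, for $L\ge C$, every $\eta$-orbit with $1-|\rho_0|\ge e^{-2c_1L}/2$ has $|\rho_L|\le1/2$. By (12) and $L\ge C\log(1/\delta)$, each cap $\mathcal C_i$ contains a set $X_i$ of $N=\lceil e^{c_2\min\{dL,m\}}\rceil$ points at mutual distance at least $e^{-c_1L}$.

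For small $c_2$, Lemma 8 shows that all pairs within each $X_i$ follow $\eta$-orbits, except with probability $CnN^2Le^{-c\eta^2m}\le Ce^{-c'm}$. Their representations are then at mutual distance at least $1$.

Fix such weights and let $g\sim\mathcal N(0,I_m)$. By Sudakov's minoration (Vershynin, 2018, Section 7.4),
$$cn\sqrt{\log N}\le\mathbb E_g\sum_i\max_{x\in X_i}g\cdot\Phi_L(x)\le\sqrt m\max_{S\in\prod_iX_i}\Big\|\sum_i\Phi_L(x_i)\Big\|\le\sqrt{mn\lambda^*_{\max}}.$$
This bounds $\lambda^*_{\max}$ from below. Also $\kappa\ge\lambda_{\max}$ for every correlation matrix. ∎

### C.2 Proof of Theorem 4

We show that the network forgets which of the two sets an input came from, and then use the pigeonhole principle. Activations such as ReLU can merge inputs exactly, so we first discard inputs with atypical trajectories.

There is a closed set $\mathcal B\subset\mathbb R$ of positive measure on which $|\sigma(u)-\sigma(u')|\ge c|u-u'|$. To see this, note that the set where $\sigma'$ exists and is nonzero has positive measure. It is covered by the closed sets
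$$\{u:\ |\sigma(u+t)-\sigma(u)|\ge|t|/j\text{ for all }|t|\le1/j\},\qquad j\ge1.$$
One of these meets some closed interval of length $1/j$ in positive measure.

Call a unit vector $x$ *regular* for $W$ if $\|\sigma(Wx)\|^2\in[m/2,2m]$ and at least two coordinates of $Wx$ lie in $\mathcal B$. This fails with probability at most $Ce^{-cm}$. An input *survives* if its representation is regular at every layer.

For four unit vectors with Gram matrix $M$, let $M'$ be their Gram matrix after one layer. Their preactivations are $m$ independent $\mathcal N(0,M)$ vectors, so
$$Qf(M)=\mathbb E[f(M');\ \text{all four are regular}]$$
defines a sub-Markov kernel. It commutes with relabeling the vectors. Put
$$U(\rho)=|\rho|(1-|\rho|)^{-1/8},\qquad V(M)=\sqrt m\sum_{i<j}U(M_{ij}).$$
We work on the states with $V<\infty$.

**Lemma 16.** For $m\ge C$, we have $QV\le\gamma V+C_1$, with $\gamma<1$ and $C_1$ independent of $m$.

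**Proof.** Consider one pair, with inner products $\rho$ and $\rho'$ before and after the layer. By (1), $U(\hat\sigma(\rho))\le\gamma_0U(\rho)$, where
$$\gamma_0=\max_{0\le r\le1}\,(1-\mu(1-r))(1+\mu r)^{-1/8}<1.$$
Let $\eta_*=|\rho'-\hat\sigma(\rho)|/(1-|\hat\sigma(\rho)|)$, and choose $\eta_0>0$ with $(1-\eta_0)^{-1/8}\gamma_0<1$. On the event $\eta_*\le\eta_0$,
$$U(\rho')\le(1-\eta_0)^{-1/8}(\gamma_0U(\rho)+\eta_*).$$
Lemma 8 gives $\mathbb E[\eta_*;\eta_*\le\eta_0]\le C/\sqrt m$ and $\mathbb P(\eta_*>\eta_0)\le Ce^{-cm}$.

For the complementary event, put $s=\sqrt{1-\rho^2}$ and $s'=\sqrt{1-\rho'^2}$. Let $z,z'\in\mathbb R^m$ be the two preactivation vectors. If both inputs are regular, there are $i\ne j$ with $|\sigma(z_i)|\ge1/\sqrt2$ and $z_j'\in\mathcal B$. By Lagrange's identity,
$$s'\ge\frac{|\sigma(z_i)\sigma(z'_j)-\sigma(z_j)\sigma(z'_i)|}{2m}.$$
Fix $i,j$ and condition on $z$ and $z_i'$. The values $z'_j\in\mathcal B$ that make the right side at most $ts$ form a set of diameter at most $Cmts$. The conditional density of $z_j'$ is at most $1/s$. A union bound over $i,j$ gives
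$$\mathbb P(s'\le ts,\ \text{both regular})\le Cm^3t.$$
Hence $\mathbb E[(s')^{-1/2};\text{both regular}]\le Cm^{3/2}s^{-1/2}$. Since $U(\rho')\le2(s')^{-1/4}$, Cauchy–Schwarz bounds the contribution of $\{\eta_*>\eta_0\}$ by
$$Ce^{-cm}s^{-1/4}\le Ce^{-cm}(1+U(\rho)).$$
Add the two contributions, multiply by $\sqrt m$ and sum over the six pairs. ∎

Let $\bar M$ be $M$ with labels $1$ and $2$ exchanged. Call $f$ *antisymmetric* if $f(\bar M)=-f(M)$.

**Lemma 17.** For $m\ge C$, there is $\theta<1$, independent of $m$, such that $|Q^Lf|\le\theta^L(1+V)\|f\|_\infty$ for all antisymmetric $f$.

**Proof.** Let $R=2C_1/(1-\gamma)$. If $V(M)\le R$, the off-diagonal entries of $M$ are at most $R/\sqrt m$ in absolute value. The relative entropy between $\mathcal N(0,M)^{\otimes m}$ and $\mathcal N(0,\bar M)^{\otimes m}$ is then at most $CR^2$. Their total variation distance is therefore at most $1-\alpha$ for a constant $\alpha>0$.

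Choose $\beta\in(0,1]$ with $\beta(\gamma R+C_1)\le\alpha/2$. Let $f$ be antisymmetric with $|f|\le1+\beta V$. Then $Qf$ is antisymmetric. If $V(M)\le R$,
$$|Qf(M)|=\tfrac12|Qf(M)-Qf(\bar M)|\le1-\alpha+\beta(\gamma R+C_1)\le1-\alpha/2.$$
If $V(M)>R$, Lemma 16 gives $|Qf(M)|\le1+\beta\frac{1+\gamma}2V(M)$. In both cases $|Qf|\le\theta(1+\beta V)$ for a constant $\theta<1$. Now iterate. ∎

**Proof of Theorem 4.** Put $\tau=6\theta^{L/(2m)}$. We may assume $\tau<2$. Partition $\mathbb S^{m-1}$ into $N\le(6/\tau)^m=\theta^{-L/2}$ Borel cells of diameter at most $\tau$.

Let $\psi(u\cdot u')$ be the probability that a uniformly random orthogonal map sends $u$ and $u'$ to the same cell. This kernel is positive semidefinite and vanishes when $\|u-u'\|>\tau$. By Cauchy–Schwarz, $\iint\psi\,d\nu\,d\nu\ge p^2/N$ for every measure $\nu$ of mass $p$.

Restrict the uniform probability measure on $\mathcal U_i$ to the surviving inputs. Let $\nu_i$ be its image under $\Phi_L$, and let $p_i$ be its mass. Put
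$$\xi=p_2\nu_1-p_1\nu_2,\qquad\mathcal E=\iint\psi\,d\xi\,d\xi\ge0.$$
Draw $x_1,x_3$ uniformly from $\mathcal U_1$ and $x_2,x_4$ uniformly from $\mathcal U_2$, all independently, and let $M$ be their Gram matrix. Expanding $\mathcal E$ gives $\mathbb E\mathcal E=\mathbb E[Q^Lf(M)]$, where
$$f(M)=\psi(M_{13})+\psi(M_{24})-\psi(M_{14})-\psi(M_{23})$$
is antisymmetric.

For $y$ uniform on the sphere, $\mathbb EU(x\cdot y)\le C$ uniformly in $d\ge2$. So $\mathbb EV(M)\le C\sqrt m/a$, and Lemma 17 gives
$$\mathbb E\mathcal E\le Ca^{-1}\sqrt m\,\theta^L.$$

By Markov's inequality, $p_1,p_2\ge1/2$ except with probability $CLe^{-cm}$. Suppose that in addition no pair in $\mathcal U_1\times\mathcal U_2$ is mapped to within distance $\tau$. Then the cross term of $\mathcal E$ vanishes, and
$$\mathcal E\ge p_1^2p_2^2/N\ge\theta^{L/2}/16.$$
This has probability at most $Ca^{-1}\sqrt m\,\theta^{L/2}$. ∎

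### C.3 Proof of Theorem 5

We track the distance from one representation to the span of the others.

**Lemma 18.** Suppose Assumption 2 holds, $m\ge Cn$ and $d\le m$. Let a unit vector $x$ be at distance $s>0$ from the span of fewer than $n$ other unit vectors. Let $s'$ be the corresponding distance after a layer with weights $W$, and let $\mathcal W=\{\|W\|\le3\sqrt m\}$. For a small constant $c_1$ and $p=c_1m$,
$$\mathbb E[(s')^{-p};\mathcal W]\le\tfrac12s^{-p}+C^p,\qquad\mathbb E\big[(\sqrt m/\|\sigma(Wx)\|)^{m/8};\mathcal W\big]\le C^{m/8}.$$

**Proof.** Condition on the preactivations of the other vectors. Then $Wx=y+sg$, where $y$ is fixed and $g$ is standard Gaussian. Let $\sqrt m\,\Delta$ be the distance from $\sigma(Wx)$ to the span of the other new representations, which is now a fixed subspace.

*Small values of $\Delta$.* On $\mathcal W$ we have $\|g\|\le3\sqrt m$, and at least $r=\lceil m/2\rceil$ coordinates of $Wx$ lie in $[-5,5]$. Fix a set of $r$ coordinates. On the event that they lie in $[-5,5]$, their image under $\sigma$ has density at most $(C/s)^r$.

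If $\mathcal W$ holds and $\Delta\le ts$, this image lies within $3\Lambda s\sqrt m$ of a fixed point and within $ts\sqrt m$ of a fixed $n$-dimensional subspace. That region has volume at most $C^ms^rt^{r-n}$. Summing over the at most $2^m$ coordinate sets gives
$$\mathbb P(\Delta\le ts,\ \mathcal W)\le(Ct)^{m/4}.$$
With no other vectors, this proves the second claim. On $\mathcal W$ we also have $s'\ge\Delta/C$, so
$$\mathbb E[(s/s')^{p'};\mathcal W]\le C^{p'}\qquad(0<p'\le m/8).\tag{14}$$

*Typical values of $\Delta$.* The conditional variances $v_j$ of the coordinates of $\sigma(y+sg)$ lie in $[0,\Lambda^2s^2]$. As functions of $y$ they are i.i.d. with mean $1-\hat\sigma(1-s^2)$, which is $(\chi-o(1))s^2$ as $s\to0$. The conditional mean of $m\Delta^2$ is at least $\sum_jv_j-n\Lambda^2s^2$. Moreover $\sqrt m\,\Delta$ is $\Lambda s$-Lipschitz in $g$.

Apply Hoeffding's inequality to $\sum_jv_j$, Gaussian concentration to $\Delta$, and Bernstein's inequality to $\|\sigma(Wx)\|^2$. For $s$ below a constant $s_0$, we get $s'\ge\chi^{1/4}s$ except with probability $Ce^{-cm}$.

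For $s\le s_0$, Cauchy–Schwarz and (14) now give
$$\mathbb E[(s/s')^p;\mathcal W]\le\chi^{-p/4}+C^{p+1}e^{-cm/2}\le\tfrac12,$$
provided $c_1$ is small and $m$ is large. For $s>s_0$, use (14) directly. ∎

**Proof of Theorem 5.** By Theorem 1, there is a layer $L_1=O(\log(m/\delta))$ at which all $\delta/2$-separated sets satisfy $\|K_{L_1}-I\|\le1/2$, except with probability $1/m$. We work on this event and on the event that $\|W_\ell\|\le3\sqrt m$ for all $\ell$.

By (4), for all $x$ and $\tilde x$,
$$\|\Phi_L(x)-\Phi_L(\tilde x)\|\le\|x-\tilde x\|\prod_{\ell\le L}\frac{6\Lambda\sqrt m}{\|\sigma(W_\ell\Phi_{\ell-1}(\tilde x))\|}.$$
For fixed $\tilde x$, Lemma 18 and Markov's inequality bound the product by $C_2^L$, except with probability $e^{-mL/8}$. Let $X$ be an $(eC_2)^{-L}$-net, of size at most $e^{C_3dL}$. Since $m\ge Cd$, the bound holds at all points of $X$ except with probability $e^{-mL/16}$. Rounding a $\delta$-separated set to $X^n$ then leaves it $\delta/2$-separated and changes $K_L$ by at most $2ne^{-L}$.

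Fix a $\delta/2$-separated $S\in X^n$. Let $s_i$ be the distance from $\Phi_L(x_i)$ to the span of the other representations. At layer $L_1$ this distance is at least $1/\sqrt2$. Iterating Lemma 18 bounds the expectation of $s_i^{-p}$ on our event by $C^p$.

By Markov's inequality and a union bound over $S$ and $i$, except with probability $ne^{-p}$, all the $s_i$ are at least
$$t:=c\,e^{-C_3ndL/p}.$$
Therefore
$$\lambda_{\min}(K_L)\ge\frac1{\operatorname{tr}K_L^{-1}}=\frac1{\sum_is_i^{-2}}\ge\frac{t^2}n.$$
The hypotheses on $m$ and $L$ give $2ne^{-L}\le t^2/(2n)$, so $\lambda^*_{\min}\ge t^2/(2n)$. Since $\lambda^*_{\max}\le n$, the theorem follows. ∎

## Appendix D. Proof of Corollary 6

For part 1, Assumption 1 lets us fix a $\delta$-separated $S$ with $\rho_0=x_1\cdot x_2>0$. By Lemma 8, with probability tending to one this pair follows an $\eta$-orbit with $\eta=(\log m)/\sqrt m$. We have $\hat\sigma(\rho)\ge(1-\mu)\rho$ for $\rho\ge0$, and $(1-\mu)^L\ge m^{-(1-\beta)/2}$. By induction,
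$$\rho_\ell\ge(1-\mu)^\ell\rho_0-\eta/\mu>0\qquad(\ell\le L).$$
The claim follows from $\kappa^*-1\ge\rho_L$.

In part 2 the depth is admissible, so Theorem 2 applies.

For part 3, it suffices to consider subsequences along which $L/m\to t\in[0,\infty]$.

- If $t=0$, use part 2.
- If $t=\infty$, apply Theorem 4 to the caps $\mathcal C_1,\mathcal C_2$, and use $\kappa(K_L(S))\ge2\|\Phi_L(x_1)-\Phi_L(x_2)\|^{-2}$. Theorem 5 gives the upper bound.
- If $0<t<\infty$, Theorem 5 again gives the upper bound. Suppose the lower bound fails. Then along a further subsequence, $\log\kappa^*\le c_m$ with probability bounded away from zero, for some $c_m\to0$. Apply Proposition 15 with the admissible depth $L'=\lceil m\max\{c_m,m^{-1/2}\}\rceil\le L$. It gives $\log\kappa^*\ge c\sqrt{L'/m}>c_m$ with probability tending to one, a contradiction. ∎
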